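\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf ON THE ORACLE COMPLEXITY OF MINIMIZING NONSMOOTH CONVEX FUNCTIONALS WHOSE SUBGRADIENT JUMPS ARE SUMMABLE ALONG SEGMENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Convergence rates of gradient-type methods are usually derived from an upper model of the objective. For example, if a convex functional $f$ satisfies
\begin{equation}\label{osc}
\|g-g'\|\le\delta+L\|x-x'\|\qquad\forall g\in\partial f(x),\ g'\in\partial f(x'),
\end{equation}
then for all $g\in\partial f(x)$
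\begin{equation}\label{model}
f(y)\le f(x)+\langle g,y-x\rangle+\frac L2\|y-x\|^2+\delta\|y-x\|.
\end{equation}
On a ball of radius $R$, this model yields an $\eps$-solution after $O(A+B)$ oracle calls, where
$$A=1+\sqrt{LR^2/\eps},\qquad B=(\delta R/\eps)^2.$$
Under \eqref{osc} alone this order cannot be improved \cite{NY}.

Stonyakin \cite{S1} introduced the class $C^{1,1}_{L,\delta}$ of functionals with a $(\delta,L)$-Lipschitz subgradient, which admits a model of the form \eqref{model}. In this class $\delta$ bounds the \emph{sum} of the diameters of the subdifferentials met along a segment. The best dimension-free estimate known to us for its convex members is $O(A+B)$ (\cite{S2}, Section 3; see also \cite{Lan}). That estimate uses only \eqref{model}. The local conditions of Diakonikolas and Guzm\'an \cite{DG} likewise concern differences of subgradients, and not their sums along a line.

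A bound on the sum of the jumps is much stronger than \eqref{osc}. In particular, the classical hard function gives only the lower bound $B^{1/3}$ on $C^{1,1}_{L,\delta}$ (Example \ref{ex}). So it is natural to ask: \emph{how much does summability of the jumps reduce the cost of minimization?}

We show that it saves a power of the logarithm, and no more. We work with the class $V_{L,\delta}\supset C^{1,1}_{L,\delta}$ of convex functionals whose gradient has total variation at most $\delta+L\|y-x\|$ on each segment $[x,y]$. Put $\Lambda=\ln(16+B/A)$. The main result (Theorems \ref{upper} and \ref{lower}) determines the oracle complexity of this class, for all values of the parameters, up to the factor $\ln^2\Lambda$:
\begin{equation}\label{main}
c\Big(A+\frac{B}{\Lambda^2}\Big)\le\mathcal N(V_{L,\delta},\eps)\le C\Big(A+\frac{B\ln^2\Lambda}{\Lambda^2}\Big).
\end{equation}
Hence the rate $\eps^{-2}$ is not optimal on $C^{1,1}_{L,\delta}$. For this smaller class we also prove the lower bound $cB/\ln^3(16+B)$.

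The upper bound rests on a multiscale inequality (Theorem \ref{tree}). We feed it into known tools: an optimistic gradient step \cite{Nem,RS}, queries at averaged points \cite{Cut,Jou}, and variance reduction with importance sampling \cite{JZ,XZ}. The lower bound starts from the randomly rotated maximum of shifted coordinates \cite{NY,WS}. Smoothing that function without revealing new coordinates is an idea of \cite{GN}, and counting breakpoints after a random perturbation goes back to smoothed analysis \cite{ST}. Here the size of the perturbation has to depend on the point.

Throughout, $\|\cdot\|$ is the Euclidean norm in $\mathbb R^n$, and $c,C>0$ are absolute constants that may change between occurrences. The functional $f$ is convex on $U=\{\|x\|<2R\}$ and is minimized over $Q=\{\|x\|\le R\}$, with minimum $f_*=f(x_*)$. At $x\in U$ the oracle returns $f(x)$ and $g(x)$, where $g(x)\in\partial f(x)$ is an arbitrary fixed selection. The complexity $\mathcal N(\mathcal F,\eps)$ is the least $N\ge1$ such that, in every dimension, some randomized method with at most $N$ calls finds $\hat x\in Q$ with $\E f(\hat x)-f_*\le\eps$ for all $f\in\mathcal F$.

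\section{On the variation of the gradient along segments and a multiscale inequality}

We first recall the convex case of Definition 1 of \cite{S1}.

\begin{definition}\label{defC}
We write $f\in C^{1,1}_{L,\delta}$ if for every segment $[x,y]\subset U$:
\begin{itemize}
\item[(i)] $f$ is differentiable at all but finitely many points of the segment;
\item[(ii)] the diameters of $\partial f$ at these points have sum at most $\delta$;
\item[(iii)] if $f$ is differentiable at all points of $(x,y)$, then $\operatorname{dist}(\partial f(x),\partial f(y))\le L\|x-y\|$.
\end{itemize}
\end{definition}

\begin{remark}
In \cite{S1} kinks may accumulate at an endpoint of a segment. On an open domain this cannot happen, since the segment can be prolonged. The whole set of kinks is also described there as countable, whereas we restrict it only along segments. For $n\ge2$ the global restriction would leave only smooth functionals. Indeed, any two points of differentiability would be joined by an almost straight two-link path avoiding the kinks, and (iii) would make the gradient $L$-Lipschitz.
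\end{remark}

\begin{definition}\label{defV}
We write $f\in V_{L,\delta}$ if
$$\sum_{i=1}^p\|\nabla f(y_i)-\nabla f(y_{i-1})\|\le\delta+L\|y_p-y_0\|$$
for all points of differentiability $y_0,\dots,y_p\in U$ lying in this order on a line.
\end{definition}

The triangle inequality gives $C^{1,1}_{L,\delta}\subset V_{L,\delta}$. Every subgradient is a convex combination of limits of gradients, so each $f\in V_{L,\delta}$ satisfies \eqref{osc}.

\begin{example}\label{ex}
The class $V_{0,\delta}$ contains $\sum_i|\langle a_i,x\rangle-b_i|$ for $\delta=2\sum_i\|a_i\|$, and $\|Wx-b\|$ for $\delta=\pi\|W\|$. On the other hand, the classical hard function $M\max_{i\le k}x_i$ has $k-1$ gradient jumps of size $\sqrt2M$ on the segment $x_i(t)=s(2it-i^2)$, $1\le t\le k$, where $s>0$ is small. Thus $M$ must be $O(\delta/k)$, and the usual error bound $cMR/\sqrt k$ forces only about $B^{1/3}$ calls.
\end{example}

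In the rest of this section and in Section 3, $f\in V_{L,\delta}$. A \emph{tangent} is an affine function $\ell(x)=f(x')+\langle g',x-x'\rangle$ with $x'\in U$ and $g'\in\partial f(x')$.

\begin{lemma}\label{coco}
If $\ell$ is a tangent, $\|y\|\le3R/2$ and $g\in\partial f(y)$, then
$$\|g-\nabla\ell\|\le\delta+4\sqrt{L\,(f-\ell)(y)}.$$
\end{lemma}
\begin{proof}
By \eqref{osc} we may assume that $L>0$ and $g-\nabla\ell=(\delta+8Ls)u$, where $\|u\|=1$ and $0<s<R/2$. Take $g''\in\partial f(y-su)$. Since $f-\ell$ is convex and nonnegative, \eqref{osc} gives $(f-\ell)(y)\ge s\langle g''-\nabla\ell,u\rangle\ge7Ls^2$. The claim follows.
\end{proof}

We now arrange points near $x$ so that kinks observed at $m$ different scales are all crossed by one line. They must then share the budget $\delta$. Fix an integer $m\ge2$ and $r>0$, put
$$\eta=\delta/m,\qquad t_l=m^{-9l},\qquad r_l=rm^{-10l},$$
and assume that
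\begin{equation}\label{small}
r\le R/4,\qquad Lr\le\eta.
\end{equation}
Let $y,y'$ lie within $2r$ of a point $x\in Q$, let $g\in\partial f(y)$, $g'\in\partial f(y')$, and let $\ell$ be a tangent. Then \eqref{osc}, Lemma \ref{coco} and $4\sqrt{LD}\le4Lr+D/r$ give
\begin{equation}\label{near}
\|g-g'\|\le3\delta,\qquad\|g'-\nabla\ell\|\le6\delta+(f-\ell)(y)/r.
\end{equation}

A \emph{node} is a word $\nu$ in the letters $\pm1$ of length $|\nu|\in\{0,\dots,m-1\}$. Its weight is $w_\nu=2^{-|\nu|}/m$, so $\sum_\nu w_\nu=1$. Suppose that each node stores two arbitrary tangents $\ell^\pm_\nu$ with slopes $g^\pm_\nu$. Let $v_\nu$ be the unit vector along $g^+_\nu-g^-_\nu$, or $0$ if the slopes coincide. For a word $\nu$ of length at most $m$, with prefixes $\nu|i$, define
$$P_\nu(t)=r\sum_{i=0}^{|\nu|-1}\nu_{i+1}\,m^{-i}(t-2t_{i+1})\,v_{\nu|i},\qquad P_\nu=P_\nu(t_{|\nu|}).$$
On $[0,1]$ the affine map $P_\nu(t)$ has norm and speed at most $2r$. Each term has mean zero over the sign $\nu_{i+1}$, so
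\begin{equation}\label{zero}
\sum_\nu w_\nu P_\nu=0.
\end{equation}
We measure the inaccuracy of the stored tangents by
$$D_\nu(x)=\sum_{\pm}(f-\ell^\pm_\nu)(x+P_\nu),\qquad X(x)=\sum_\nu w_\nu\frac{D_\nu(x)}{r_{|\nu|}}.$$

\begin{theorem}\label{tree}
Under \eqref{small}, for any stored tangents and any $x\in Q$,
$$\sum_\nu w_\nu\|g^+_\nu-g^-_\nu\|\le C\Big(\frac\delta m+X(x)\Big).$$
\end{theorem}
\begin{proof}
The function $X$ is continuous and $f$ is differentiable almost everywhere. So we may assume that $f$ is differentiable at the finitely many points $x+P_\nu(t_l)$. Take a word $\pi$ of length $m$ and put $h_l=\nabla f(x+P_\pi(t_l))$ for $0\le l\le m$. By Definition \ref{defV},
\begin{equation}\label{budget}
\sum_{l<m}\|h_l-h_{l+1}\|\le\delta+2Lr\le2\delta.
\end{equation}
Fix $l<m$ and write $\nu=\pi|l$, $\sigma=\pi_{l+1}$, $v=v_\nu$. Summing geometric series gives
$$P_\pi(t_l)=P_\nu+r_l(\sigma v+\xi),\qquad P_\pi(t_{l+1})=P_\nu(t_{l+1})+m^{-9}r_l(-\sigma v+\xi'),$$
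with $\|\xi\|,\|\xi'\|\le3/m$.

Since $f-\ell^\sigma_\nu$ is convex and nonnegative, the first identity implies
$$r_l\langle h_l-g^\sigma_\nu,\sigma v+\xi\rangle\ge-D_\nu(x).$$
Put $\bar h_\nu=\nabla f(x+P_\nu(t_{l+1}))$; this vector does not depend on $\sigma$. The second identity and monotonicity of the gradient imply
$$\langle h_{l+1}-\bar h_\nu,-\sigma v+\xi'\rangle\ge0.$$
Estimating the terms with $\xi$ and $\xi'$ by \eqref{near}, we obtain
$$\|h_l-h_{l+1}\|\ge\langle h_l-h_{l+1},\sigma v\rangle\ge\langle g^\sigma_\nu-\bar h_\nu,\sigma v\rangle-C\big(\eta+D_\nu(x)/r_l\big).$$
The mean of the last scalar product over $\sigma=\pm1$ is $\frac12\|g^+_\nu-g^-_\nu\|$. Average over $\pi$, sum over $l$, apply \eqref{budget} and divide by $m$.
\end{proof}

\section{Application: a randomized method that improves on the rate $\eps^{-2}$}

The method takes stochastic gradient steps on the convex function
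$$\Phi(x)=\sum_\nu w_\nu\big(f(x+P_\nu)+\kappa D_\nu(x)\big)$$
and occasionally renews the stored tangents. The penalty keeps $X$ small on average. By Theorem \ref{tree}, the stored slopes then predict the subgradient with an error of order $\delta/m$ instead of $\delta$.

Let $\Gamma=(2m^{10})^m$ and $N\ge\Gamma^3$. Set
$$\kappa=\frac1{2m^3},\quad\beta=\frac N8,\quad\omega=\frac{m^4R}{N^{3/2}},\quad r=\Gamma\omega,\quad\rho_l=\frac\omega{r_l}=\frac{m^{10l}}\Gamma,\quad\lambda=\frac{c_0R}{\eta\sqrt N},$$
where the absolute constant $c_0$ is chosen below. Then $r\le R/4$. Assume for now that $\delta>0$ and $Lr\le\eta$.

At the current point $x_j$, let $\ell_\nu$ be the tangent that the oracle would return at $x_j+P_\nu$, and let $g_\nu$ be its slope. At most two of these tangents are queried per step. Put
$$d_\nu=\min\{\delta,\|g^+_\nu-g^-_\nu\|\},\qquad\tilde d_\nu=\min\{\delta,\|g_\nu-g^-_\nu\|\},$$
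$$\bar d=\sum_\nu w_\nu(d_\nu+\eta),\qquad p_\nu=w_\nu(d_\nu+\eta)/\bar d.$$
All these quantities, and also $P_\nu$, refer to the tangents currently stored. The projection onto $Q$ is denoted by $\Pi$.

\begin{algorithm}[ht]
\caption{Optimistic method with a tree of stored tangents}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $m$, $N$
\STATE query the tangent $\ell_0$ at $x_0$; set all $\ell^\pm_\nu\leftarrow\ell_0$ and $\zeta_0\leftarrow0$
\FOR{$j=1,\dots,N$}
\STATE $\bar G_j\leftarrow\sum_\nu w_\nu\big(g^-_\nu+\kappa(g^-_\nu-g^+_\nu)\big)$
\STATE $y_j\leftarrow\Pi(\zeta_{j-1}-\lambda\bar G_j)$,\quad $x_j\leftarrow(\beta x_{j-1}+y_j)/(\beta+1)$
\STATE draw $\nu$ with probability $p_\nu$; $\hat G_j\leftarrow\bar G_j+(1+2\kappa)\frac{w_\nu}{p_\nu}(g_\nu-g^-_\nu)$
\STATE $\zeta_j\leftarrow\Pi(\zeta_{j-1}-\lambda\hat G_j)$
\STATE independently, perform at most one event in the whole tree:\\
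a \emph{reset} at $\nu$, with probability $\rho_{|\nu|}$: set $\ell^+_\nu\leftarrow\ell_\nu$, $\ell^-_\nu\leftarrow\ell_\nu$;\\
a \emph{test} at $\nu$, with probability $m^3\rho_{|\nu|}$: if $\tilde d_\nu>d_\nu$, set $\ell^+_\nu\leftarrow\ell_\nu$
\ENDFOR
\ENSURE $\hat x=\frac1N\sum_{j=1}^Nx_j$
\end{algorithmic}
\end{algorithm}

The probabilities of all the events in line 7 have sum at most $(m^3+1)/(2m^{10}-1)<1$, so the method is well defined.

\begin{lemma}\label{stage}
Let $\Delta=f(x_0)-f_*$. Algorithm \ref{alg} makes at most $2N+1$ oracle calls, and
\begin{equation}\label{stagebound}
\E f(\hat x)-f_*\le\frac\Delta4+C\Big(\frac{\delta R}{m\sqrt N}+\frac{\Gamma^2LR^2}{N^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_j$ be the function $\Phi$ at the start of step $j$. Let $\E_j$ be the expectation given the state at that moment; this state determines $y_j$ and $x_j$. Write $X_j=X(x_j)$ and $D_\nu=D_\nu(x_j)$. Then
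$$G_j:=\E_j\hat G_j=\sum_\nu w_\nu\Big(g_\nu+\kappa\sum_\pm(g_\nu-g^\pm_\nu)\Big)\in\partial\Phi_j(x_j).$$

\emph{Step 1: the prediction error.} Put $Y_j=\sum_\nu w_\nu(\tilde d_\nu-d_\nu)_+$. By Lemma \ref{coco},
$$\|g_\nu-g^-_\nu\|\le d_\nu+(\tilde d_\nu-d_\nu)_++4\sqrt{LD_\nu}.$$
Theorem \ref{tree} gives $\bar d\le\min\{2\delta,C(\eta+X_j)\}$, so $\bar d^{\,2}\le C(\eta^2+\delta X_j)$. Using also $\bar d/\eta\le2m$ and $mL\sum_\nu w_\nu D_\nu\le mLrX_j\le\delta X_j$, we find
$$\E_j\|\hat G_j-\bar G_j\|^2=(1+2\kappa)^2\,\bar d\sum_\nu w_\nu\frac{\|g_\nu-g^-_\nu\|^2}{d_\nu+\eta}\le C(\eta^2+\delta X_j+m\delta Y_j).$$
The expected increment of $d_\nu$ in step $j$ is $\rho_{|\nu|}\big(m^3(\tilde d_\nu-d_\nu)_+-d_\nu\big)$. Since $0\le d_\nu\le\delta$ and $1/\rho_{|\nu|}\le\Gamma\le N$, summation gives $\sum_j\E Y_j\le2N\delta/m^3$. Hence
\begin{equation}\label{var}
\sum_j\E\|\hat G_j-\bar G_j\|^2\le C_1\Big(N\eta^2+\delta\sum_j\E X_j\Big),
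\end{equation}
where the absolute constant $C_1$ does not depend on $c_0$. Take $c_0=1/(16C_1)$, so that $C_1\lambda\delta=\beta\kappa\omega$.

\emph{Step 2: the cost of changing $\Phi$.} The offset $P_\nu$ changes only after an event at a proper prefix $\nu|i$, and then by at most $4m^{-9}r_i$. Its new value $P'_\nu$ therefore satisfies
$$\E_j\|P'_\nu-P_\nu\|\le\sum_{i<m}2m^3\rho_i\cdot4m^{-9}r_i=8\omega/m^5=:\chi\le\omega/4.$$
Both families of offsets satisfy \eqref{zero}. By convexity and \eqref{near}, the sum $\sum_\nu w_\nu f(x_j+P_\nu)$ thus increases by at most
$$\sum_\nu w_\nu\langle g(x_j+P'_\nu)-g(x_j),P'_\nu-P_\nu\rangle\le3\delta\sum_\nu w_\nu\|P'_\nu-P_\nu\|.$$
By \eqref{near}, a move of $P_\nu$ increases $D_\nu$ by at most $(12\delta+D_\nu/r)\|P'_\nu-P_\nu\|$. A reset at $\nu$ makes $D_\nu$ zero, and a test at $\nu$ does not increase it. Since $\sum_\nu w_\nu\rho_{|\nu|}D_\nu=\omega X_j$, we get
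$$\E_j\big[\Phi_{j+1}(x_j)-\Phi_j(x_j)\big]\le4\delta\chi-\tfrac12\kappa\omega X_j.$$
Next, $y_j-x_j=\beta(x_j-x_{j-1})$, so $\langle G_j,y_j-x_j\rangle\ge\beta(\Phi_j(x_j)-\Phi_j(x_{j-1}))$. Also $\Phi_1(x_0)=f(x_0)$, and $\Phi_{N+1}(x_N)\ge f(x_N)\ge f_*$ by \eqref{zero} and Jensen's inequality. Telescoping yields
\begin{equation}\label{move}
\sum_j\E\langle G_j,y_j-x_j\rangle\ge-\beta\Delta-4\beta N\delta\chi+\tfrac12\beta\kappa\omega\sum_j\E X_j.
\end{equation}

\emph{Step 3: the bias caused by the penalty.} Put $a_\nu=(f-\ell_\nu)(x_*)\ge0$ and $b_\nu=\sum_\pm(f-\ell^\pm_\nu)(x_*)\ge0$. We have $\ell_\nu(x_j)\ge f(x_j)-6\delta r$ by \eqref{near}, and $\ell^\pm_\nu(x_j)\le f(x_j)$. Therefore
$$\langle G_j,x_j-x_*\rangle\ge f(x_j)-f_*+\sum_\nu w_\nu(a_\nu-\kappa b_\nu)-12\delta r.$$
The expected increment of $b_\nu$ in step $j$ is at most $\rho_{|\nu|}\big((m^3+2)a_\nu-b_\nu\big)$. Initially $b_\nu=2Z$, where $Z=(f-\ell_0)(x_*)$. As $\kappa(m^3+2)\le1$, summation gives $\sum_j\E(\kappa b_\nu-a_\nu)\le\Gamma Z$. Thus
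\begin{equation}\label{bias}
\sum_j\E\langle G_j,x_j-x_*\rangle\ge N\big(\E f(\hat x)-f_*\big)-12N\delta r-\Gamma Z.
\end{equation}
By optimality of $x_*$, some tangent $\ell_*$ at $x_*$ satisfies $\ell_*\ge f_*$ on $Q$. Then $(f-\ell_*)(x_0)\le\Delta$, and Lemma \ref{coco} gives
$$Z\le\langle\nabla\ell_*-\nabla\ell_0,x_*-x_0\rangle\le2R\big(\delta+4\sqrt{L\Delta}\big).$$

\emph{Step 4: summation.} The optimality conditions for the two projections give
\begin{align*}
2\lambda\langle\hat G_j,\zeta_j-x_*\rangle&\le\|\zeta_{j-1}-x_*\|^2-\|\zeta_j-x_*\|^2-\|\zeta_j-\zeta_{j-1}\|^2,\\
2\lambda\langle\bar G_j,y_j-\zeta_j\rangle&\le\|\zeta_j-\zeta_{j-1}\|^2-\|y_j-\zeta_j\|^2.
\end{align*}
Add $2\lambda\langle\hat G_j-\bar G_j,y_j-\zeta_j\rangle\le\lambda^2\|\hat G_j-\bar G_j\|^2+\|y_j-\zeta_j\|^2$, sum over $j$ and take expectations:
$$\sum_j\E\langle G_j,y_j-x_*\rangle\le\frac{R^2}{2\lambda}+\frac\lambda2\sum_j\E\|\hat G_j-\bar G_j\|^2.$$
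Substitute \eqref{var}--\eqref{bias}. The terms with $X_j$ cancel by the choice of $c_0$, and
$$\E f(\hat x)-f_*\le\frac\Delta8+\frac{C\eta R}{\sqrt N}+4\beta\delta\chi+12\delta r+\frac{2\Gamma\delta R}N+\frac{8\Gamma R\sqrt{L\Delta}}N.$$
For $N\ge\Gamma^3$, each of $\beta\delta\chi$, $\delta r$ and $\Gamma\delta R/N$ is at most $\eta R/\sqrt N$. The last term is at most $\Delta/8+128\Gamma^2LR^2/N^2$. This proves \eqref{stagebound}.
\end{proof}

\begin{theorem}\label{upper}
For all $L,\delta\ge0$ and $R,\eps>0$,
$$\mathcal N(V_{L,\delta},\eps)\le C\big(A+B\Lambda^{-2}\ln^2\Lambda\big).$$
\end{theorem}
\begin{proof}
If $L=\delta=0$, then $f$ is affine and one call suffices. Otherwise run Algorithm \ref{alg} with $\delta+mLr$ in place of $\delta$. This ensures \eqref{small} and changes only the constant in \eqref{stagebound}, because $LrR/\sqrt N\le\Gamma^2LR^2/N^2$.

Start from a minimizer of $\langle g(0),x\rangle$ on $Q$. By \eqref{model}, its error is at most $2^S\eps$, where $S=\lceil\log_2(A^2+\sqrt B)\rceil$. For $s=S-1,\dots,0$, restart the algorithm from the last output with
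$$N_s=\big\lceil C(4^{-s}B/m^2+2^{-s/2}\Gamma A)\big\rceil+\Gamma^3.$$
For large $C$, \eqref{stagebound} reduces the bound on the expected error from $2^{s+1}\eps$ to $2^s\eps$. Since $S\le C(A+\sqrt B)$ and $\Gamma^3\sqrt B\le B/m^2+m^2\Gamma^6$, the total number of calls is at most
$$C\big(B/m^2+\Gamma^7A\big).$$
Choose the largest $m\ge2$ with $m^2\Gamma^7\le B/A$. As $\ln\Gamma=O(m\ln m)$, we have $m\ge c\Lambda/\ln\Lambda$, and the claim follows. If no such $m$ exists, then $B\le CA$ and we take $m=2$.
\end{proof}

\section{On lower oracle bounds for the classes under consideration}

Until Theorem \ref{lower} we take $R=1$. Fix $k\ge2$, $\gamma=k^{-3/2}/4$ and orthonormal vectors $e_1,\dots,e_k\in\mathbb R^n$. Put
$$z_i=\langle e_i,x\rangle\ \ (i\le k),\qquad z_{k+1}=\gamma,\qquad e_{k+1}=0,\qquad S_i=\max_{i\le l\le k+1}|z_l|.$$
For $1\le i\le k$ and $i\le l\le k+1$ define the convex \emph{pieces}
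$$F_{il}(x)=z_i-i\gamma+\frac{3-\theta_i-\theta'_l}{12}\,|z_l|+\tau_{il}\|x\|^2,\qquad F_\theta=\max_{i,l}F_{il}.$$
Here $\theta$ collects the parameters $\theta_i,\theta'_l\in[0,1]$, and $0\le\tau_{il}\le\tau\le\gamma/200$. The quadratic terms serve only to secure Definition \ref{defC}(i). Averaging over $\theta$ smooths the $i$th coordinate on the scale $S_i$, which drops to $\gamma$ when this coordinate and all later ones are small.

A piece is \emph{active} if it attains the maximum. Comparing an active piece $F_{il}$ with the other pieces having the same $i$ gives $3|z_l|+48\tau\ge S_i$. Hence
\begin{equation}\label{active}
|z_l|\ge S_i/4>0.
\end{equation}
In particular, active pieces are locally smooth. Their gradients have norm at most $2$.

\begin{lemma}\label{hard}
Let $f$ be the average of $F_\theta$ over any fixed distribution of $\theta$, let $(e_i)$ be a uniformly random orthonormal system, and let the oracle return the subgradient of least norm. If $n$ is large enough in terms of $k$, every method with fewer than $k$ calls has expected error at least $1/(4\sqrt k)$.
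\end{lemma}
\begin{proof}
Suppose that $|z_i|\le\gamma/4$ for $j\le i\le k$ at a point $x\in U$. If $j\le l\le k$, then $F_{il}<F_{i,k+1}$, because $\gamma/16+4\tau<\gamma/12$. If $i>j$, then $F_{il}\le-j\gamma-\gamma/2+4\tau<F_{j,k+1}$. The margins are uniform in $\theta$. So near $x$ the function $f$ equals the function $f_j$ obtained by deleting these pieces, and $f_j$ involves only $e_1,\dots,e_j$.

We may assume that the method makes $k-1$ calls. Answer the $j$th call, at $x^j$, using $f_j$, and let $x^k$ be the output. Then $x^j$ depends only on $e_1,\dots,e_{j-1}$ and on the randomness of the method. Thus $\E\langle e_i,x^j\rangle^2\le4/(n-k)$ for $i\ge j$. For large $n$, with probability at least $1/2$ all these scalar products are at most $\gamma/4$ in absolute value. On this event the run coincides with the run on $f$, and
$$f(x^k)\ge-\frac1{4\sqrt k}-\frac\gamma4,\qquad f_*\le f\Big(-\frac1{\sqrt k}\sum_ie_i\Big)\le-\frac3{4\sqrt k}-\frac\gamma2.$$
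So the error is at least $1/(2\sqrt k)$ with probability at least $1/2$.
\end{proof}

It remains to bound the variation along a segment $x(t)=\bar x+tu\in U$, $t\in I$, where $\|u\|=1$. For $\mu>0$ put
$$b_i=\max_{l\ge i}|\langle e_l,u\rangle|,\qquad\Omega(t)=\max_{i\le k}\frac{b_i+\mu}{S_i(x(t))}.$$

\begin{lemma}\label{integral}
If $0<\mu\le1$, then $\int_I\Omega\,dt\le C\ln(3/\mu)+3\mu|I|/\gamma$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(1/\mu)\rceil$, $\psi_J\equiv2^J\gamma$ and $i_J=k+1$. For $j=J-1,\dots,0$, let $i_j$ be the last index $l$ with $|\langle e_l,u\rangle|>2^{-j-1}$, stopping if there is none. Let $s_j\in\mathbb R$ be the zero of $z_{i_j}(x(t))$, and put
$$\psi_j(t)=\max\{|t-s_j|,\ \psi_{j+1}(t)/2\}.$$
These functions are positive and $1$-Lipschitz. Since $i_j\le i_{j+1}$, induction gives $S_{i_j}\ge2^{-j-1}\psi_j$. If $2^{-j-1}<b_i\le2^{-j}$ with $j<J$, then $i\le i_j$, and so $b_i/S_i\le2/\psi_j$. If $b_i\le2^{-J}$, then $b_i/S_i\le1/\psi_J\le\mu/\gamma$. Consequently
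$$\Omega\le\frac{3\mu}\gamma+2\sum_{j<J}\Big(\frac1{\psi_j}-\frac1{\psi_{j+1}}\Big)_+.$$
Put $a=\psi_{j+1}(s_j)$ and $s=|t-s_j|$. From $|\psi_{j+1}-a|\le s$ we get $\psi_{j+1}\le\psi_j+a$ and $\psi_j\ge(a+s)/4$. The $j$th summand is therefore at most $a/\psi_j^2\le16a/(a+s)^2$, whose integral over $\mathbb R$ is $32$.
\end{proof}

\begin{lemma}\label{variation}
{\rm(a)} For $\tau=0$, some average of the functions $F_\theta$ has a $(C/\gamma)$-Lipschitz gradient and belongs to $V_{C\mu/\gamma,\;C\ln(3/\mu)}$ for every $\mu\in(0,1]$.

{\rm(b)} If the $\tau_{il}$ are pairwise distinct, some finite average of the functions $F_\theta$ belongs to $C^{1,1}_{2\tau,\;C\ln^{3/2}k}$.
\end{lemma}
\begin{proof}
Let the components of $\theta$ be independent, each with distribution function $h^q$ on $[0,1]$, where $q\ge2$. Fix a segment, $\mu\ge4\tau$ with $\mu>0$, and $\alpha\in(0,1]$. A \emph{tie} is a time $t$ at which at least two pieces are active. A \emph{group} is a row (the pieces with a given $i$) or a column (the pieces with a given $l$). A tie \emph{splits} a group if there are active pieces both inside and outside the group. Every tie splits some group.

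\emph{Thresholds.} Fix a group, let $\vartheta$ be its parameter $\theta_i$ or $\theta'_l$, and condition on all the other parameters. Let $h(t)$ be the supremum of those $\vartheta\in[0,1]$ for which the group contains an active piece at time $t$, or $0$ if there are none. By \eqref{active}, an active piece of the group strictly increases when $\vartheta$ decreases. So the group contains all active pieces if $\vartheta<h(t)$, and none if $\vartheta>h(t)$. Hence the numbers $p(t)=\E h(t)^q$ have sum at most $1$ over the rows, and likewise over the columns.

Splitting requires $\vartheta=h(t)$, so a given $t$ is a tie with probability zero. The set of ties is semialgebraic and almost surely contains no rational point. It is therefore almost surely finite.

\emph{Large ties.} At a tie, let $v_-\le v_+$ be the one-sided derivatives of the convex function $F_\theta(x(t))$. Call the tie \emph{small} if $v_+-v_-\le\alpha(\mu+|v|)$ for all $v\in[v_-,v_+]$, and \emph{large} otherwise. For a large tie, $[v_-,v_+]$ has mass at least $\alpha/2$ under the measure $dv/(\mu+|v|)$. These intervals lie in $[-2,2]$ and do not overlap. So for $\mu\le1$ there are at most $4\alpha^{-1}\ln(3/\mu)$ large ties.

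\emph{Small ties.} The slope of an active piece $F_{il}$ lies in $[v_-,v_+]$ and has absolute value at most $2b_i+\mu$. At a small tie, \eqref{active} thus gives
$$v_+-v_-\le2\alpha(b_i+\mu)\le8\alpha\,\Omega(t)\,|z_l|\qquad\text{for every active }F_{il}.$$
Suppose that this tie splits our group and $0<\vartheta<1$. Consider the maximum over the group minus the maximum over the other pieces. This difference vanishes at $(t,\vartheta)$, and near that point it involves only pieces active at the tie. When $t$ moves to $t'$, it changes by at most $(v_+-v_-+o(1))|t'-t|$. It decreases in $\vartheta$ at a rate of at least $\frac1{12}\min|z_l|-o(1)$, where the minimum is over the active pieces. Hence $|h'(t)|\le96\alpha\Omega(t)$ whenever $h'(t)$ exists.

The function $h$ is semialgebraic, so it is piecewise monotone and $C^1$ outside a finite set. Almost surely $\vartheta$ avoids its values on that set. Change variables $\vartheta=h(t)$ on each piece, use the density $q\vartheta^{q-1}$, and apply Jensen's inequality to the other parameters. For $s\in\{0,1\}$ and every interval $I'\subset I$ this gives
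\begin{equation}\label{rice}
\E\big[\vartheta^s\cdot\#\{\text{small ties in $I'$ splitting the group}\}\big]\le96\alpha q\int_{I'}\Omega\,p^{(q-1+s)/q}\,dt.
\end{equation}

\emph{Proof of} (a). Take $q=2$, $\alpha=1$ and $f=\E F_\theta$. A given point is a tie with probability zero, so $f$ is differentiable and $\nabla f=\E\nabla F_\theta$. Along the segment, $\nabla F_\theta$ is constant between ties, and its jumps have norm at most $4$.

Consider a jump from $F_{il}$ to $F_{i'l'}$. It equals $e_{i'}-e_i$ plus a second term. If $l\ne l'$, the second term is a combination of $e_l$ and $e_{l'}$ with coefficients at most $1/4$ in absolute value, and both columns are split. If $l=l'$, it is $\pm\frac1{12}(\theta_i-\theta_{i'})e_l$. Whenever $i\ne i'$, both rows are split.

We estimate the expected contribution of the small ties coordinatewise, by \eqref{rice} with $s=0$. The only exception is the term $\pm\frac1{12}(\theta_i-\theta_{i'})e_l$, whose norm we estimate by \eqref{rice} with $s=1$. By Minkowski's inequality, the contribution to the increment of $\nabla f$ over $I'$ has norm at most
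$$C\bigg(\sum_{\rm groups}\Big(\int_{I'}\Omega\sqrt p\,dt\Big)^2\bigg)^{1/2}+C\sum_{\rm rows}\int_{I'}\Omega\,p\,dt\le C\int_{I'}\Omega\,dt.$$
Sum over a partition of $I$, add the large ties and apply Lemma \ref{integral}. This proves the variation bound. For $\mu=4$ all ties are small and $\Omega\le5/\gamma$, which proves the Lipschitz bound.

\emph{Proof of} (b). Take $q=2+\ln k$, $\alpha=q^{-1/2}$ and $\mu=\gamma$. By H\"older's inequality, $\sum_{\rm groups}p^{1-1/q}\le2(k+1)^{1/q}\le C$. Since $|I|\le4$, \eqref{rice}, Lemma \ref{integral} and the bound on large ties show that every segment has at most $C\ln^{3/2}k$ ties in expectation.

As the $\tau_{il}$ are distinct, two pieces agree at no more than six points of a line. So the number of ties is bounded uniformly in $\theta$ and in the segment. For each integer $s$, the sets $\{\theta:\text{the segment has at least $s$ ties}\}$ form a semialgebraic family indexed by the endpoints. Such a family has finite VC dimension \cite{GJ}, so empirical frequencies converge to probabilities uniformly over it \cite{VC}. Hence there is a finite sample of values of $\theta$ for which the mean number of ties is at most $C\ln^{3/2}k$ on \emph{all} segments.

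Let $f$ be the average of $F_\theta$ over this sample. The subdifferential of a summand has diameter at most $4$ at its ties and is a single point elsewhere. This gives (i) and (ii) of Definition \ref{defC}. On an open segment where $f$ is differentiable, $\nabla f$ is continuous and piecewise $2\tau$-Lipschitz. Its limits at the endpoints are subgradients, which gives (iii).
\end{proof}

\begin{theorem}\label{lower}
For all $L,\delta\ge0$ and $R,\eps>0$,
$$\mathcal N(V_{L,\delta},\eps)\ge c\big(A+B/\Lambda^2\big).$$
If $L>0$, then also
$$\mathcal N(C^{1,1}_{L,\delta},\eps)\ge c\big(A+B/\ln^3(16+B)\big).$$
\end{theorem}
\begin{proof}
Both classes are invariant under orthogonal maps, so the averages in Lemma \ref{variation} can be chosen independently of $(e_i)$. Replace such an average $f$ by $MRf(x/R)$, where $M=5\eps\sqrt k/R$. Its parameters $(L',\delta')$ become $(ML'/R,M\delta')$, and $M/(\gamma R)=20\eps k^2/R^2$. By Lemma \ref{hard}, $\mathcal N\ge k$ for each of the two classes that contains the rescaled function. We make three choices of $k$. Whenever a choice gives $k<2$, the corresponding bound follows from $\mathcal N\ge1$.

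For $k=\lfloor cA\rfloor$, the function from Lemma \ref{variation}(a) has an $L$-Lipschitz gradient after rescaling. It belongs to both classes.

For $k=\lfloor cB/\Lambda^2\rfloor$, use Lemma \ref{variation}(a) with $\mu=\min\{1,c'(1+LR^2/\eps)/k^2\}$, where $c'$ is a small absolute constant. Then $\ln(3/\mu)\le C\Lambda$. Before rescaling, segments have length less than $4$, so the part $c'/k^2$ of $\mu$ adds at most a constant to $\delta'$. The rescaled function therefore lies in $V_{L,\,CM\Lambda}$, and $CM\Lambda\le\delta$ for small $c$.

For $k=\lfloor cB/\ln^3(16+B)\rfloor$, use Lemma \ref{variation}(b) with $\tau>0$ so small that $2\tau M/R\le L$. For small $c$ we have $CM\ln^{3/2}k\le\delta$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main}. For fixed $L,\delta,R>0$, the quantity $\Lambda$ is of order $\ln(1/\eps)$ as $\eps\to0$. This gives

\begin{corollary}
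Let $L,\delta,R>0$. For all sufficiently small $\eps$,
$$\frac{c\,\delta^2R^2}{\eps^2\ln^3(1/\eps)}\le\mathcal N(C^{1,1}_{L,\delta},\eps)\le\frac{C\,\delta^2R^2\,(\ln\ln(1/\eps))^2}{\eps^2\ln^2(1/\eps)},$$
and, as $\eps\to0$,
$$\mathcal N(V_{L,\delta},\eps)=\frac{\delta^2R^2}{\eps^2\,(\ln(1/\eps))^{2+o(1)}}.$$
\end{corollary}

Two conclusions follow. First, the model \eqref{model} loses information: summable jumps allow $o(\eps^{-2})$ oracle calls uniformly in the dimension, which \eqref{osc} alone does not. Second, the exponent of $1/\eps$ remains $2$, and on $V_{L,\delta}$ the exponent of the saved logarithm is exactly $2$.

For $C^{1,1}_{L,\delta}$ we have only placed the exponent of the logarithm between $2$ and $3$. We also do not know whether the factor $\ln^2\Lambda$ in \eqref{main} is necessary, or whether a deterministic method attains the same bound. The constants in Algorithm \ref{alg} are very large, so Theorem \ref{upper} is a statement about complexity and not a practical method.

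\end{document}
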